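# Sharp Two-Sided Bounds for Fitzpatrick Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fitzpatrick loss shares its link function with a Fenchel-Young loss and never exceeds it. How much smaller can it be? We prove reverse inequalities with optimal or order-optimal constants. If the Bregman divergence of the generator is convex in its second argument, the two losses differ by a factor of at most $\mathrm e$, and this is the exact factor for the logistic loss. For a generator with condition number $\kappa$, the optimal factor is $2+\frac12\log\kappa$. For an algebraic generator of degree $d$, with no smoothness or strict convexity assumption, the worst-case factor lies between $d^2-1$ and $\pi d(d+1)$. The upper bounds hold in every dimension and persist under convex constraints. We also find the least value of the Fitzpatrick logistic loss at each value of the logistic loss, and we characterize the o-minimal structures in which the two families are always comparable.

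## 1 Introduction

A convex generator $\Omega$ determines a link function $\widehat y_\Omega$, which turns model outputs into predictions. It also determines two convex losses that vanish exactly on the graph of this link. One is the Fenchel-Young loss $L_{\rm FY}$ [2]. The other is the Fitzpatrick loss $L_{\rm F}$, introduced by Rakotomandimby, Chancelier, De Lara and Blondel [1]. Their central result [1, Proposition 1] is that $L_{\rm F}$ keeps the convexity and the link of $L_{\rm FY}$ and is tighter:
$$0\le L_{\rm F}(y,\theta)\le L_{\rm FY}(y,\theta).\tag{1}$$
This inequality does not say how much tighter. Nor does it say whether a model with small Fitzpatrick loss has small Fenchel-Young loss. Can (1) be reversed, and at what cost?

For the Burg entropy no constant factor suffices, so some hypothesis is needed. In this paper, we show that for broad classes of generators, including all the examples of [1], inequality (1) improves to
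$$K^{-1}L_{\rm FY}(y,\theta)\le L_{\rm F}(y,\theta)\le L_{\rm FY}(y,\theta).$$
Our contributions are as follows.

- We obtain $K=\mathrm e$ for convex Bregman divergences, $K=\pi d(d+1)$ for algebraic generators of degree $d$, and $K=2+\frac12\log\kappa$ for condition number $\kappa$. The first and third constants are optimal. The second is optimal up to a factor $\pi+o(1)$.
- We compute the exact constant for the logistic and sparseMAP losses, and for Tsallis losses of index at most 2. For the logistic loss we prove a sharper, nonlinear inequality and identify its equality cases.
- We show that all generators definable in an o-minimal structure admit a finite $K$ if and only if the structure is polynomially bounded. For arbitrary generators we give an optimal logarithmic bound.
- We deduce that minimizing a Fitzpatrick risk over any model class minimizes the Fenchel-Young risk up to the factor $K$.

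## 2 Background

### 2.1 Convex analysis

Throughout, a **generator** is a proper convex lower semicontinuous (l.s.c.) function $\Omega:\mathbb R^k\to\mathbb R\cup\{+\infty\}$. We write $\Omega^*$ for its conjugate and identify its subdifferential $\partial\Omega$ with its graph. The symbols $\operatorname{ri}$, $\operatorname{aff}$, $\iota_{\mathcal C}$ and $\triangle^k$ stand for relative interior, affine hull, the indicator function of $\mathcal C$, and the probability simplex. For $y\in\operatorname{dom}\Omega$ and $y'\in\operatorname{ri}\operatorname{dom}\Omega$, the **generalized Bregman divergence** is
$$D_\Omega(y,y'):=\Omega(y)-\Omega(y')-\sup_{\theta'\in\partial\Omega(y')}\langle y-y',\theta'\rangle .$$
We often use that a generator is continuous on each closed segment in its domain [21, Corollary 7.5.1].

### 2.2 Fenchel-Young and Fitzpatrick losses

For a target $y\in\operatorname{dom}\Omega$ and a model output $\theta\in\mathbb R^k$, set
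$$L_{\rm FY}(y,\theta):=\Omega(y)+\Omega^*(\theta)-\langle y,\theta\rangle,\qquad
L_{\rm F}(y,\theta):=\sup_{(y',\theta')\in\partial\Omega}\langle y'-y,\theta-\theta'\rangle .$$
These are denoted $L_{\Omega\oplus\Omega^*}$ and $L_{F[\partial\Omega]}$ in [1]. Their common **link** is $\widehat y_\Omega(\theta)\in\partial\Omega^*(\theta)$. The function $L_{\rm F}+\langle\cdot,\cdot\rangle$ is the Fitzpatrick function of $\partial\Omega$ [3], and $L_{\rm F}$ itself is also called the Haraux function.

### 2.3 Known bounds on the Fitzpatrick function

Bauschke, McLaren and Sendov [4] studied (1) as a refinement of the Fenchel-Young inequality and computed many examples. The two losses coincide for indicator and sublinear generators [5]. Armeniakos and Daniilidis [6] characterize the subdifferentials that have a unique convex representation.

Another line of work bounds $L_{\rm F}$ from below, by resolvent residuals or by the distance to the graph of $\partial\Omega$ [7, 8, 9, 10, 11]. For instance, Combettes and Mayrand [10] and, beyond reflexive spaces, Yang [11] obtain the sharp bound
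$$L_{\rm F}(y,\theta)\ge\tfrac12\inf_{(y',\theta')\in\partial\Omega}\big(\gamma^{-1}\|y-y'\|^2+\gamma\|\theta-\theta'\|_*^2\big),\qquad\gamma>0 .$$
These results place a third quantity below both losses. We instead bound $L_{\rm F}$ from below by a multiple of $L_{\rm FY}$ itself, which determines $L_{\rm F}$ up to a constant at every point. To our knowledge, such reverse inequalities were previously available only from explicit formulas, such as $L_{\rm F}=\frac12L_{\rm FY}$ for the squared loss.

## 3 Two-sided bounds

### 3.1 Definition and properties

**Definition 1 (Tightness ratio).** The tightness ratio $K(\Omega)$ is the least $K\ge1$ such that
$$L_{\rm F}(y,\theta)\le L_{\rm FY}(y,\theta)\le K\,L_{\rm F}(y,\theta)\qquad\text{for all }y\in\operatorname{dom}\Omega,\ \theta\in\mathbb R^k .$$
If there is no such $K$, we set $K(\Omega)=+\infty$.

We call $\Omega$ **algebraic of degree at most $d$** if some real polynomial $P$ of total degree at most $d$ satisfies $P(y,\Omega(y))=0$ on $\operatorname{dom}\Omega$ and does not vanish identically on $(\operatorname{aff}\operatorname{dom}\Omega)\times\mathbb R$. Every semialgebraic generator is algebraic of some degree. Our main result is the following.

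**Proposition 1 (Reverse inequalities).** *Let $\Omega$ be a generator on $\mathbb R^k$.*

1. ***Convex Bregman divergence.*** *If $D_\Omega(y,\cdot)$ is convex on $\operatorname{ri}\operatorname{dom}\Omega$ for every $y\in\operatorname{dom}\Omega$, then*
$$K(\Omega)\le\mathrm e .$$
2. ***Algebraic generator.*** *If $\Omega$ is algebraic of degree at most $d$, then*
$$K(\Omega)\le\pi d(d+1).$$
3. ***Bounded condition number.*** *Suppose $\Omega$ agrees on its domain with a function $\Psi$ that is differentiable near that domain. Suppose also that, for some norm, some $\mu>0$, some $\kappa\ge1$ and all $y,y'\in\operatorname{dom}\Omega$,*
$$\mu\|y-y'\|^2\le\langle y-y',\nabla\Psi(y)-\nabla\Psi(y')\rangle\le\kappa\mu\|y-y'\|^2 .$$
*Then $K(\Omega)\le2+\frac12\log\kappa$.*
4. ***Constraints.*** *In each case, the same bound holds for $K(\Omega+\iota_{\mathcal C})$, for every closed convex set $\mathcal C$ that meets $\operatorname{ri}\operatorname{dom}\Omega$.*

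See Appendix A.2 for the proof. The hypothesis of item 1 is the one used in [1], together with strong convexity, to obtain smoothness of $L_{\rm F}$. Item 2 needs no curvature assumption and allows nonsmooth generators and unbounded domains. The set $\mathcal C$ in item 4 need not be semialgebraic.

**Proposition 2 (Optimality of the constants).**

1. *The Shannon negentropy on $\triangle^k$ has $K(\Omega)=\mathrm e$ for every $k\ge2$.*
2. *For every $d\ge2$, the supremum of $K(\Omega)$ over algebraic generators of degree at most $d$ is at least $d^2-1$.*
3. *For every $\kappa\ge1$, some generator attains the bound of Proposition 1, item 3.*

The constructions are in Appendix A.3.

### 3.2 Examples

**Logistic loss.** Let $\Omega(y)=\langle y,\log y\rangle+\iota_{\triangle^k}(y)$ and $p=\operatorname{softargmax}(\theta)$, so that $L_{\rm FY}(y,\theta)=\mathrm{KL}(y\|p)$. Here we can replace the factor $\mathrm e$ by an optimal curve. Let $W$ be the Lambert function, that is, the inverse of $w\mapsto w\mathrm e^w$ on $[0,\infty)$.

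**Proposition 3 (Exact lower envelope of the Fitzpatrick logistic loss).** *For all $y\in\triangle^k$ and $\theta\in\mathbb R^k$,*
$$L_{\rm F}(y,\theta)\ \ge\ W\!\left(\frac{\exp(L_{\rm FY}(y,\theta))-1}{\mathrm e}\right).$$
*Equality holds if and only if $y$ is the distribution $p$ conditioned on a nonempty set of classes. In particular, for a one-hot target $e_i$,*
$$L_{\rm F}(e_i,\theta)=W\Big(\sum_{j\ne i}\mathrm e^{\theta_j-\theta_i-1}\Big).$$

Appendix A.4 contains the proof. For $k\ge2$, the bound is attained at every value of $L_{\rm FY}$. For hard labels, the last formula replaces the root equation of [1, Proposition 6] by a single evaluation of $W$.

**SparseMAP and Tsallis losses.** For $\alpha>0$ with $\alpha\neq1$, let
$$\Omega_\alpha(y):=\frac{\sum_iy_i^\alpha-1}{\alpha(\alpha-1)}+\iota_{\triangle^k}(y),\qquad K_\alpha:=\alpha^{1/(\alpha-1)} .$$
Let $\Omega_1$ be the Shannon negentropy on $\triangle^k$, and let $K_1:=\mathrm e$. The case $\alpha=2$ gives the sparsemax loss.

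**Proposition 4 (Tightness ratios of sparseMAP and Tsallis losses).** *If $\mathcal C$ is closed, convex and has at least two points, then $K(\frac12\|\cdot\|_2^2+\iota_{\mathcal C})=2$. If $k\ge2$ and $0<\alpha\le2$, then $K(\Omega_\alpha)=K_\alpha$.*

This is proved in Appendix A.5.

### 3.3 Relation with o-minimal structures

Consider the Burg entropy $\Omega(y)=-\log y$, whose Fitzpatrick function appears in [4]. For $s>0$,
$$L_{\rm FY}(1,-s)=s-1-\log s,\qquad L_{\rm F}(1,-s)=\sup_{x>0}\,(x-1)(x^{-1}-s)=(1-\sqrt s)^2 .\tag{2}$$
Letting $s\to0$ gives $K(\Omega)=+\infty$.

Within tame geometry, this example marks the exact boundary. An expansion of the real field is **o-minimal** if its definable subsets of $\mathbb R$ are finite unions of points and intervals. It is **polynomially bounded** if each definable function $\mathbb R\to\mathbb R$ grows at most polynomially at infinity. We call a generator definable if its epigraph is.

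**Proposition 5 (Dichotomy for definable generators).** *An o-minimal expansion of the real field is polynomially bounded if and only if $K(\Omega)<+\infty$ for every generator $\Omega$ definable in it.*

The proof is in Appendix A.6. The result covers, for example, all globally subanalytic generators.

### 3.4 Relation with monopoly pricing and logarithmic derivatives

Our proofs restrict $\Omega$ to segments issued from $y$. Each segment yields a nonincreasing function $u$ on $(0,1]$. Maximizing the area $\int_0^1u$ over segments gives $L_{\rm FY}$, and maximizing the rectangle $t\,u(t)$ gives $L_{\rm F}$. If $u$ is read as an inverse demand curve, these are welfare and monopoly revenue.

Several of our scalar ingredients are known in that language. The factor $\mathrm e$ appears for monotone hazard rates [14], and factors of the form $K_\alpha$ appear for $\rho$-concave and strongly regular demand [15, 16]. Lemma 2 is a version of these bounds. The curve $u(t)=1/t$ is the classical equal-revenue example, and the Lambert function gives the optimal profit under logit demand [17]. For items 1 and 3 of Proposition 1, our contribution is to derive the required shape of $u$ from hypotheses on a multivariate generator and to determine the resulting constants.

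Item 2 needs a different tool, namely a bound on how long an algebraic function can grow exponentially. For polynomials and rational functions, bounds of this kind are due to Loomis [18] and to Borwein, Rakhmanov and Saff [19]. Lemma 3 is a form of the classical weak-type inequality for the Hilbert transform, proved by harmonic measure (compare [18, 20]). In Lemma 4 we treat arbitrary algebraic curves by applying it to the products of the largest roots, whose logarithms are well known to be subharmonic.

### 3.5 Bound for arbitrary generators

With no hypothesis on $\Omega$, a logarithmic factor suffices.

**Proposition 6 (Logarithmic reverse inequality).** *Let $\theta_y\in\partial\Omega(y)$, $\widehat y\in\partial\Omega^*(\theta)$ and $S:=\langle\widehat y-y,\theta-\theta_y\rangle$. Then $L_{\rm FY}(y,\theta)\le S$. If moreover $L_{\rm F}(y,\theta)>0$, then*
$$L_{\rm FY}(y,\theta)\le L_{\rm F}(y,\theta)\left(1+\log\frac{S}{L_{\rm F}(y,\theta)}\right).$$
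*Equality occurs in some example for every pair of values $0<L_{\rm F}\le S$.*

We prove this in Appendix A.7.

## 4 Consequences for learning

**Risk minimization.** Let $(X,Y)$ have any distribution, empirical or not, with $Y\in\operatorname{dom}\Omega$. For a model $f$ in an arbitrary class and a penalty $\rho\ge0$, let $R_{\rm F}(f):=\mathbb E\,L_{\rm F}(Y,f(X))+\rho(f)$, and define $R_{\rm FY}$ in the same way. Suppose $K=K(\Omega)$ is finite and $\widehat f$ minimizes $R_{\rm F}$ up to $\varepsilon$. Then
$$R_{\rm FY}(\widehat f)\le K R_{\rm F}(\widehat f)\le K\big(\inf_fR_{\rm F}(f)+\varepsilon\big)\le K\big(\inf_fR_{\rm FY}(f)+\varepsilon\big).$$
Training with the Fitzpatrick loss thus costs at most a factor $\mathrm e$ in the logistic objective, and a factor $2$ in the sparsemax objective. This compares risks. It does not bound excess risks.

**Error of the prediction.** The lower bound in [1, Proposition 8] controls an auxiliary point that depends on the target. Our bounds control the prediction itself. For example,
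$$\mathrm{KL}\big(y\,\|\operatorname{softargmax}(\theta)\big)\le\mathrm e\,L_{\rm F}(y,\theta).$$

## 5 Conclusion

We turned the inequality between Fitzpatrick and Fenchel-Young losses into a two-sided one. The constants are optimal for convex Bregman divergences and for a given condition number. For algebraic generators, the worst case grows exactly like the square of the degree. Its leading constant, which we locate between $1$ and $\pi$, remains open.

## References

1. S. Rakotomandimby, J.-P. Chancelier, M. De Lara, M. Blondel. Learning with Fitzpatrick losses. *NeurIPS*, 2024. Numbering follows arXiv:2405.14574, May 2024.
2. M. Blondel, A. Martins, V. Niculae. Learning with Fenchel-Young losses. *JMLR* 21, 2020.
3. S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 20, 1988.
4. H. Bauschke, D. McLaren, H. Sendov. Fitzpatrick functions: inequalities, examples, and remarks on a problem by S. Fitzpatrick. *J. Convex Anal.* 13, 2006.
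5. S. Bartz, H. Bauschke, J. Borwein, S. Reich, X. Wang. Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative. *Nonlinear Anal.* 66, 2007.
6. S. Armeniakos, A. Daniilidis. Characterizing maximal monotone operators with unique representation. arXiv:2510.09368, 2025.
7. M. Voisei, C. Zălinescu. Strongly-representable monotone operators. *J. Convex Anal.* 16, 2009.
8. G. Carlier. Fenchel-Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.* 33, 2023.
9. H. Bauschke, S. Singh, X. Wang. On Carlier's inequality. *J. Convex Anal.* 30, 2023.
10. P. Combettes, J. Mayrand. Lower bounds on the Haraux function. *J. Approx. Theory* 315, 2026.
11. W. Yang. Sharp lower bounds on the Haraux function beyond reflexivity. arXiv:2608.13139, 2026.
12. L. van den Dries, P. Speissegger. O-minimal preparation theorems. In *Model Theory and Applications*, Quad. Mat. 11, 2002.
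13. C. Miller. Exponentiation is hard to avoid. *Proc. Amer. Math. Soc.* 122, 1994.
14. P. Dhangwatnotai, T. Roughgarden, Q. Yan. Revenue maximization with a single sample. *Games Econom. Behav.* 91, 2015.
15. S. Anderson, R. Renault. Efficiency and surplus bounds in Cournot competition. *J. Econom. Theory* 113, 2003.
16. R. Cole, T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.
17. H. Li, W. T. Huh. Pricing multiple products with the multinomial logit and nested logit models: concavity and implications. *Manuf. Serv. Oper. Manag.* 13, 2011.
18. L. Loomis. A note on the Hilbert transform. *Bull. Amer. Math. Soc.* 52, 1946.
19. P. Borwein, E. Rakhmanov, E. Saff. Rational approximation with varying weights I. *Constr. Approx.* 12, 1996.
20. B. Davis. On the weak type (1,1) inequality for conjugate functions. *Proc. Amer. Math. Soc.* 44, 1974.
21. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
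22. W. Hayman, P. Kennedy. *Subharmonic Functions*, Vol. I. Academic Press, 1976.

## A Proofs

### A.1 Lemmas

Fix $y\in\operatorname{dom}\Omega$ and $\theta\in\mathbb R^k$. Write $L:=L_{\rm FY}(y,\theta)$, $H:=L_{\rm F}(y,\theta)$ and $\varphi:=\Omega-\langle\cdot,\theta\rangle$. For $x\in\operatorname{ri}\operatorname{dom}\Omega$, put $y_t:=y+t(x-y)$ and define the **profile**
$$G(t)=G_x(t):=\varphi(y)-\varphi(y_t),\qquad 0\le t\le1 .$$
It is concave and continuous, with $G(0)=0$. For $0<t\le1$ we have $y_t\in\operatorname{ri}\operatorname{dom}\Omega$. Hence the left derivative $u=u_x$ of $G$ is finite and nonincreasing on $(0,1]$, and $G(t)=\int_0^tu$. Set
$$h(G):=\sup_{0<t\le1}t\,u(t).$$
Since $t\,u(1)\le t\,u(t)\le G(t)$, we have $0\le h(G)<\infty$. Integrating $u(t)\le h(G)/t$ gives
$$G(t)-G(s)\le h(G)\log(t/s),\qquad0<s\le t\le1.\tag{3}$$

**Lemma 1 (Reduction to segments).** *We have $D_\Omega(y,y_t)=G(t)-t\,u(t)$ for $0<t\le1$. With suprema over $x\in\operatorname{ri}\operatorname{dom}\Omega$,*
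$$L=\sup_xG_x(1),\qquad H=\sup_xh(G_x)=\sup_xu_x(1).$$
*Moreover, for all $x\in\operatorname{dom}\Omega$ and $0<s<1$,*
$$\varphi(y+s(x-y))\le\varphi(x)+H\log(1/s).\tag{4}$$

**Proof.** The supremum defining $\Omega^*$ may be restricted to $\operatorname{ri}\operatorname{dom}\Omega$ [21, Corollary 12.2.2]. This gives the formula for $L$.

At a point of $\operatorname{ri}\operatorname{dom}\Omega$, the subdifferential is nonempty and its support function is the directional derivative [21, Theorem 23.4]. Therefore
$$t\,u(t)=\langle y_t-y,\theta\rangle+\Omega'(y_t;y-y_t)=\sup_{\theta'\in\partial\Omega(y_t)}\langle y_t-y,\theta-\theta'\rangle .$$
This yields the formula for $D_\Omega$ and the identity $t\,u_x(t)=u_{y_t}(1)$. It also shows that $H':=\sup_xh(G_x)=\sup_xu_x(1)\le H$.

By (3), inequality (4) holds with $H'$ in place of $H$ when $x\in\operatorname{ri}\operatorname{dom}\Omega$. To extend it to any $x\in\operatorname{dom}\Omega$, approach $x$ along a segment from the relative interior. The right-hand side converges, and the left-hand side is l.s.c. in $x$. For $(x,\theta')\in\partial\Omega$, the subgradient inequality now gives
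$$(1-s)\langle x-y,\theta-\theta'\rangle\le\varphi(y+s(x-y))-\varphi(x)\le H'\log(1/s).$$
Dividing by $1-s$ and letting $s\uparrow1$ shows that $H\le H'$. ∎

Let $\ell_\alpha(t):=(t^{\alpha-1}-1)/(\alpha-1)$ for $\alpha\ne1$, and let $\ell_1:=\log$.

**Lemma 2 (Profiles with concave slope).** *Let $\alpha>0$. Suppose $u$ is locally Lipschitz on $(0,1)$ and $t^{2-\alpha}u'(t)$ agrees almost everywhere with a nonincreasing function. Then $G(1)\le K_\alpha h(G)$.*

**Proof.** Since $\ell_\alpha'(t)=t^{\alpha-2}$, the hypothesis implies that $u=v\circ\ell_\alpha$ on $(0,1)$ with $v$ concave. A direct computation gives $\int_0^1\ell_\alpha=-1/\alpha=\ell_\alpha(1/K_\alpha)$. By Jensen's inequality,
$$G(1)=\int_0^1v(\ell_\alpha(t))\,dt\le v(-1/\alpha)=u(1/K_\alpha)\le K_\alpha h(G).\qquad∎$$

Below, $|E|$ denotes the Lebesgue measure of a set $E\subseteq\mathbb R$.

**Lemma 3 (Weak-type inequality).** *Let $U\not\equiv-\infty$ be subharmonic on $\mathbb C$, with $U(z)\le n\log\max(1,|z|)+C$ for constants $n\ge0$ and $C$. Suppose $U|_{\mathbb R}$ is of class $C^1$ on an open set $O\subseteq\mathbb R$. Then, for every $\lambda>0$,*
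$$|\{s\in O:|U'(s)|\ge\lambda\}|\le\pi n/\lambda .$$

**Proof.** We use the standard representation of subharmonic functions of logarithmic growth [22, Chapter 4]. There are a constant $c$ and a positive measure $\nu$ of mass at most $n$ such that
$$U(z)=c+\int\log\frac{|z-a|}{\max(1,|a|)}\,d\nu(a).$$
If $\nu=0$, then $U$ is constant and we are done. Otherwise, reflect the part of $\nu$ in the upper half-plane across the real axis. This gives a measure $\tilde\nu$ on $\{\operatorname{Im}a\le0\}$, and replacing $\nu$ by $\tilde\nu$ does not change the integral for real $z$. Define
$$f(z):=\int\frac{d\tilde\nu(a)}{z-a},\qquad\operatorname{Im}z>0 .$$
This function is holomorphic, with $\operatorname{Im}f<0$ and $|f(iY)|\le n/Y$ for $Y>0$.

*Step 1: $\operatorname{Re}f(s+i\varepsilon)\to U'(s)$ as $\varepsilon\downarrow0$, for every $s\in O$.* Let $\mathcal P_\varepsilon(s)=\varepsilon/(\pi(s^2+\varepsilon^2))$ be the Poisson kernel. For $\operatorname{Im}a\le0$ we have $(\mathcal P_\varepsilon*\log|\cdot-a|)(s)=\log|s+i\varepsilon-a|$. The integrand in the representation is at most $\log(1+|z|)$, so Tonelli's theorem gives
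$$(\mathcal P_\varepsilon*U)(s)=c+\int\log\frac{|s+i\varepsilon-a|}{\max(1,|a|)}\,d\tilde\nu(a).$$
The right-hand side is finite, so $U(s)/(1+s^2)$ is integrable on $\mathbb R$. Differentiating, $(\mathcal P_\varepsilon*U)'(s)=\operatorname{Re}f(s+i\varepsilon)$.

Let $\eta$ be a smooth cutoff, compactly supported in $O$ and equal to $1$ near $s$. The contribution of $\eta U$ to this derivative is $(\mathcal P_\varepsilon*(\eta U)')(s)$, which tends to $U'(s)$. The contribution of $(1-\eta)U$ tends to zero, because $|\mathcal P_\varepsilon'(\sigma)|\le\varepsilon/|\sigma|^3$.

*Step 2: the set $E_\varepsilon(\lambda):=\{s\in\mathbb R:|\operatorname{Re}f(s+i\varepsilon)|\ge\lambda\}$ has measure at most $\pi n/\lambda$.* On the half-strip $\{|\operatorname{Re}w|<\lambda,\ \operatorname{Im}w<0\}$, let $\omega(w)$ be the harmonic measure of the two vertical sides. Extend $\omega$ by $1$ to the rest of the open lower half-plane. The extension is continuous and superharmonic, with values in $[0,1]$.

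The map $\zeta=\sin(\pi w/(2\lambda))$ sends the half-strip conformally onto the lower half-plane, and its vertical sides onto $\mathbb R\setminus[-1,1]$. Hence, as $w\to0$,
$$\omega(w)=\frac1\pi\int_{|s|>1}\frac{|\operatorname{Im}\zeta|}{|s-\zeta|^2}\,ds\le(1+o(1))\frac{|w|}{\lambda}.$$
The function $\omega\circ f$ is bounded, continuous and superharmonic on the upper half-plane. On $\{\operatorname{Im}z>\varepsilon\}$ it therefore dominates the Poisson integral of its boundary values, and these equal $1$ on $E_\varepsilon(\lambda)+i\varepsilon$. Thus, as $Y\to\infty$,
$$\frac1\pi\int_{E_\varepsilon(\lambda)}\frac{Y-\varepsilon}{s^2+(Y-\varepsilon)^2}\,ds\le\omega(f(iY))\le(1+o(1))\frac n{\lambda Y}.$$
Multiplying by $Y$ and applying Fatou's lemma proves the claim.

*Step 3.* Let $0<\lambda'<\lambda$. By Step 1, each $s\in O$ with $|U'(s)|\ge\lambda$ lies in $E_\varepsilon(\lambda')$ for all small $\varepsilon$. By Step 2 and Fatou's lemma, the set of such $s$ has measure at most $\pi n/\lambda'$. Let $\lambda'\uparrow\lambda$. ∎

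We next invert a profile. Suppose $\Lambda:=\max G>0$, which forces $h(G)>0$, and let $t^*$ be the first maximizer of $G$. By concavity, $G$ is an increasing bijection from $(0,t^*)$ onto $(0,\Lambda)$. Call its inverse $T$ the **inverse profile**. By (3),
$$r-r'\le h(G)\log\frac{T(r)}{T(r')},\qquad0<r'<r<\Lambda.\tag{5}$$

**Lemma 4 (Algebraic profiles).** *Suppose $Q(t,G(t))=0$ on $[0,1]$, for a nonzero real polynomial $Q$ of total degree at most $d$. Then $G(1)\le\pi d(d+1)\,h(G)$.*

**Proof.** We may assume $\Lambda>0$. Write $h=h(G)$. We have $Q(T(r),r)=0$ on $(0,\Lambda)$. The increasing function $\log T$ is differentiable almost everywhere, and (5) gives $(\log T)'\ge1/h$ wherever the derivative exists.

Since $T>0$, we may divide $Q$ by a power of $t$ and write
$$Q(t,r)=\sum_{i=0}^ma_i(r)t^i,\qquad a_0a_m\not\equiv0,\qquad\deg a_i\le d-i,\qquad1\le m\le d .$$
There is a finite set $Z\subset\mathbb C$, containing the zeros of $a_0a_m$, outside which the $m$ roots of $Q(\cdot,r)$, counted with multiplicity, are locally given by nonvanishing holomorphic functions of $r$. For $r\notin Z$, order them as $|t_1(r)|\ge\dots\ge|t_m(r)|$ and set
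$$U_j(r):=\log|a_m(r)|+\sum_{i=1}^j\log|t_i(r)|,\qquad j=0,\dots,m .$$
Locally, $U_j$ is the maximum of finitely many harmonic functions, one for each choice of $j$ holomorphic roots. So $U_j$ is subharmonic on $\mathbb C\setminus Z$.

Landau's inequality states that a polynomial $\sum_ib_it^i=b_m\prod_i(t-\tau_i)$ satisfies $|b_m|\prod_i\max(1,|\tau_i|)\le(\sum_i|b_i|^2)^{1/2}$. Apply it to $t\mapsto Q(\varrho t,r)$ with $\varrho:=\max(1,|r|)$. For a constant $C$ depending only on $Q$, we get
$$\mathrm e^{U_j(r)}\varrho^{m-j}\le\Big(\sum_i|a_i(r)|^2\varrho^{2i}\Big)^{1/2}\le C\varrho^d .$$
In particular, $U_j$ is bounded above near the points of $Z$, so it extends to a subharmonic function on $\mathbb C$. The extension satisfies the growth condition of Lemma 3 with $n=d-m+j$.

On $\mathbb R\setminus Z$, the functions $\mathrm e^{U_j}$ are positive and semialgebraic. Hence all the $U_j$ are $C^1$ on a set $O\subseteq\mathbb R\setminus Z$ with finite complement. For each $r\in O\cap(0,\Lambda)$, the number $T(r)$ is a positive root of $Q(\cdot,r)$, so
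$$\log T(r)=U_j(r)-U_{j-1}(r)\quad\text{for some }j\in\{1,\dots,m\}.$$
Two functions that agree on a set have equal derivatives at each non-isolated point of that set where both are differentiable, and isolated points are countable. So for almost every $r\in(0,\Lambda)$ there is a $j$ with $U_j'(r)-U_{j-1}'(r)\ge1/h$. One of these two derivatives then has absolute value at least $1/(2h)$. Lemma 3 gives
$$G(1)\le\Lambda\le\sum_{j=0}^m\Big|\Big\{r\in O:|U_j'(r)|\ge\frac1{2h}\Big\}\Big|\le2\pi h\sum_{j=0}^m(d-m+j)\le\pi d(d+1)h.\qquad∎$$

### A.2 Proof of Proposition 1 (reverse inequalities)

By (1) and Lemma 1, it suffices to prove $G(1)\le K\,h(G)$ for every profile $G$, where $K$ is the stated constant.

**Convex Bregman divergence.** By Lemma 1, $\delta(t):=G(t)-t\,u(t)=D_\Omega(y,y_t)$. This function is finite and convex on $(0,1)$, hence locally Lipschitz there. So $u=(G-\delta)/t$ is locally Lipschitz as well, and $t\,u'(t)=-\delta'(t)$ almost everywhere. Since $\delta$ is convex, Lemma 2 applies with $\alpha=1$.

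**Algebraic generator.** The polynomial $P$ might vanish identically over the line through $y$ and $x$, so we perturb that line. The domain has nonempty interior in its affine hull, so there is $x_0\in\operatorname{dom}\Omega$ with $P(x_0,\cdot)\not\equiv0$. The polynomial $P((1-\varepsilon)y_t+\varepsilon x_0,z)$ in the variables $(\varepsilon,t,z)$ is nonzero, as one sees at $\varepsilon=1$. Write it as $\varepsilon^jR(\varepsilon,t,z)$ with $R(0,\cdot,\cdot)\not\equiv0$. The total degree of $R$ in $(t,z)$ is at most $d$.

For $0<\varepsilon\le1$ and $0\le t\le1$,
$$R\big(\varepsilon,t,\Omega((1-\varepsilon)y_t+\varepsilon x_0)\big)=0 .$$
Letting $\varepsilon\downarrow0$ and using continuity on segments gives $R(0,t,\Omega(y_t))=0$. Define
$$Q(t,r):=R\big(0,t,\Omega(y)+t\langle x-y,\theta\rangle-r\big).$$
This is an invertible affine change of variables, so $Q$ is nonzero and has degree at most $d$. It satisfies $Q(t,G(t))=0$, and Lemma 4 applies.

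**Bounded condition number.** We may assume $x\ne y$. Put $a:=\mu\|x-y\|^2$, $b:=\kappa a$ and $h:=h(G)$. Since $u(t)=\langle x-y,\theta-\nabla\Psi(y_t)\rangle$,
$$a(t-s)\le u(s)-u(t)\le b(t-s),\qquad0<s\le t\le1 .$$
If $h=0$, then $u\le0$ and $G(1)\le0$. If $h\ge b$, then $G(1)\le u(1)+b/2\le3h/2$. In the remaining case, let $t_1:=\sqrt{h/b}<1$ and $t_2:=\sqrt{h/a}$, and define
$$\bar u(t):=\begin{cases}b(2t_1-t),&t\le t_1,\\ h/t,&t_1\le t\le t_2,\\ a(2t_2-t),&t\ge t_2 .\end{cases}\tag{6}$$
We claim that $u\le\bar u$ on $(0,1]$. On the middle range, this follows from the definition of $h$. For $t\le t_1$, we have $u(t)\le h/t_1+b(t_1-t)=\bar u(t)$. For $t_2\le t\le1$, we have $u(t)\le h/t_2-a(t-t_2)=\bar u(t)$. As $\bar u$ is positive exactly for $t<2t_2$,
$$G(1)\le\int_0^{2t_2}\bar u=\frac{3h}2+h\log\frac{t_2}{t_1}+\frac h2=\Big(2+\frac12\log\kappa\Big)h .$$

**Constraints.** If $\mathcal C$ meets $\operatorname{ri}\operatorname{dom}\Omega$, then $\operatorname{ri}(\mathcal C\cap\operatorname{dom}\Omega)\subseteq\operatorname{ri}\operatorname{dom}\Omega$ [21, Corollary 6.5.2]. So every profile of $\Omega+\iota_{\mathcal C}$ is a profile of $\Omega$, and the bounds just proved apply to it. ∎

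### A.3 Proof of Proposition 2 (optimality of the constants)

Item 1 is the case $\alpha=1$ of Proposition 4, proved in Appendix A.5.

**Algebraic generator.** Let $m=\lfloor d/2\rfloor$, $n=\lceil d/2\rceil$ and $A>1$. Define
$$\Omega(t):=\sum_{i=1}^m\frac1{1+A^it^{1/n}}\quad\text{for }t\ge0,$$
and $\Omega(t):=+\infty$ for $t<0$. Each term is a convex decreasing function of the concave function $t^{1/n}$, so $\Omega$ is a generator.

With $\tau=t^{1/n}$, write $\Omega=p(\tau)/q(\tau)$, where $p$ and $q$ are real polynomials of degree at most $m$. The nonzero polynomial
$$\prod_{\zeta^n=1}\big(z\,q(\zeta\tau)-p(\zeta\tau)\big)$$
has real coefficients and is invariant under $\tau\mapsto\zeta\tau$. It is therefore a polynomial in $(t,z)$, of degree at most $m$ in $t$ and $n$ in $z$. It vanishes on the graph of $\Omega$, so $\Omega$ is algebraic of degree at most $m+n=d$.

At $y=\theta=0$, we have $L=\Omega(0)-\inf\Omega=m$. By Lemma 1,
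$$H=\sup_{t>0}\big(-t\,\Omega'(t)\big)=\frac1n\sup_{\tau>0}\sum_{i=1}^m\frac{A^i\tau}{(1+A^i\tau)^2}\le\frac1n\Big(\frac14+\frac m{\sqrt A}\Big).$$
Indeed, $v/(1+v)^2\le\min(\frac14,v,1/v)$, and at most one of the numbers $A^i\tau$ lies in $(A^{-1/2},A^{1/2})$. Letting $A\to\infty$, the supremum of $K(\Omega)$ is at least $4mn\ge d^2-1$.

**Bounded condition number.** Take $h=a=1$ and $b=\kappa$ in (6), and let $\Omega(t):=-\int_0^t\bar u$ on $\mathbb R$. Then $1\le\Omega''\le\kappa$. At $y=\theta=0$, we have $L=2+\frac12\log\kappa$ and $H=\sup_tt\,\bar u(t)=1$. ∎

### A.4 Proof of Proposition 3 (Fitzpatrick logistic loss)

By Lemma 1, $H=\sup_qJ(q)$ over $q\in\operatorname{ri}\triangle^k$, where
$$J(q):=\langle q-y,\log p-\log q\rangle=L-\mathrm{KL}(y\|q)-\mathrm{KL}(q\|p).$$
If $L=0$, then $y=p$ and $H=0$, as required. Assume $L>0$, and define $w>0$ by $\mathrm e^L=1+w\mathrm e^{1+w}$. We must show that $H\ge w$.

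**Inequality.** Put
$$c:=(\mathrm e^{1+w}-1)\mathrm e^{-L},\qquad t:=\frac1{1+c}=\frac{\mathrm e^L}{(1+w)\mathrm e^{1+w}},\qquad z_i:=\frac{y_i}{p_i}.$$
Take $q=(1-t)y+tp$, so that $q_i=tp_i(1+cz_i)$. Using $\sum_i(y_i-p_i)=0$, we find
$$J(q)=t\sum_i(y_i-p_i)\log(1+cz_i)=t\Big(L+\sum_{i:y_i>0}y_i\,\chi(z_i)\Big),$$
where $\chi(z):=(1-1/z)\log(1+cz)-\log z$. Differentiation gives
$$z(1+cz)\chi'(z)=\frac{(1+cz)\log(1+cz)}z-(1+c).$$
The right-hand side is strictly increasing in $z>0$, because $(1+cz)\log(1+cz)$ is strictly convex and vanishes at $0$. It is zero at $z=\mathrm e^L$, where $1+cz=\mathrm e^{1+w}$. So $\mathrm e^L$ is the unique minimizer of $\chi$, and
$$H\ge J(q)\ge t\big(L+\chi(\mathrm e^L)\big)=t(1-\mathrm e^{-L})(1+w)=w .$$

**Equality cases.** If $H=w$, then $z_i=\mathrm e^L$ whenever $y_i>0$. Hence $y$ is $p$ conditioned on the support of $y$.

Conversely, let $y$ be $p$ conditioned on a set $I$, so that $\sum_{i\in I}p_i=\mathrm e^{-L}<1$. For $q\in\operatorname{ri}\triangle^k$, put $\beta:=\sum_{i\notin I}q_i$ and $v:=\beta/(1-\beta)$. The log-sum inequality on $I$ and its complement gives
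$$\mathrm{KL}(y\|q)\ge-\log(1-\beta),\qquad\mathrm{KL}(q\|p)\ge(1-\beta)\log\frac{1-\beta}{\mathrm e^{-L}}+\beta\log\frac\beta{1-\mathrm e^{-L}} .$$
Consequently,
$$J(q)\le\beta\log\frac{\mathrm e^L-1}{v}=\frac v{1+v}\Big(1+w+\log\frac wv\Big)\le\frac v{1+v}\Big(w+\frac wv\Big)=w ,$$
so $H=w$. Finally, for $y=e_i$ we have $\mathrm e^L-1=\sum_{j\ne i}\mathrm e^{\theta_j-\theta_i}$. ∎

### A.5 Proof of Proposition 4 (sparseMAP and Tsallis losses)

**SparseMAP.** Proposition 1 with $\kappa=1$ gives $K\le2$. For distinct $y,\theta\in\mathcal C$, we have $L=\frac12\|y-\theta\|_2^2$, while Lemma 1 gives
$$H=\sup_{x\in\operatorname{ri}\mathcal C}\langle x-y,\theta-x\rangle\le\tfrac14\|y-\theta\|_2^2 .$$
So $K=2$. This also settles $\alpha=2$.

**Tsallis, upper bound.** Here $u(t)=\langle x-y,\theta-\ell_\alpha(y_t)\rangle$, with $\ell_\alpha$ applied coordinatewise. Therefore
$$-t^{2-\alpha}u'(t)=\sum_i(x_i-y_i)^2\Big(\frac{y_i}t+x_i-y_i\Big)^{\alpha-2}.$$
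Each quantity $y_i/t+x_i-y_i$ is positive and nonincreasing on $(0,1]$, and $\alpha-2\le0$. So the sum is nondecreasing in $t$. Lemmas 1 and 2 give $K(\Omega_\alpha)\le K_\alpha$.

**Tsallis, lower bound for $\alpha<2$.** Take $y=e_1$, $p=(1-(k-1)\varepsilon,\varepsilon,\dots,\varepsilon)$ and $\theta=\ell_\alpha(p)$, for small $\varepsilon>0$. Then $L=D_{\Omega_\alpha}(y,p)$ is a sum of nonnegative scalar Bregman divergences, of which the last $k-1$ equal $\varepsilon^\alpha/\alpha$. Thus $L\ge(k-1)\varepsilon^\alpha/\alpha$. By Lemma 1,
$$H=\sup_{q\in\operatorname{ri}\triangle^k}\Big[(1-q_1)\big(\ell_\alpha(q_1)-\ell_\alpha(p_1)\big)+\sum_{i\ge2}q_i\big(\ell_\alpha(\varepsilon)-\ell_\alpha(q_i)\big)\Big].$$
The first term is nonpositive unless $q_1>p_1$, in which case it is at most $-(1-p_1)\ell_\alpha(p_1)=O(\varepsilon^2)$. With $q_i=\varepsilon\tau$, each other term equals $-\varepsilon^\alpha\tau\ell_\alpha(\tau)$. This concave function of $\tau$ is maximal at $\tau=1/K_\alpha$, with value $\varepsilon^\alpha/(\alpha K_\alpha)$. Hence
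$$H\le\frac{(k-1)\varepsilon^\alpha}{\alpha K_\alpha}+O(\varepsilon^2).$$
Letting $\varepsilon\to0$ gives $K(\Omega_\alpha)\ge K_\alpha$. ∎

### A.6 Proof of Proposition 5 (dichotomy for definable generators)

Miller's theorem [13] states that an o-minimal expansion of the real field that is not polynomially bounded defines the exponential function. Such a structure defines the Burg entropy, which has $K=+\infty$ by (2).

Now let the structure be polynomially bounded. We use the preparation theorem of van den Dries and Speissegger [12]. It states that, for every definable $T:\mathbb R^n\times\mathbb R\to\mathbb R$, the space is covered by finitely many definable pieces, on each of which
$$T(\xi,r)=a(\xi)\,|r-c(\xi)|^\lambda\,v(\xi,r),\qquad r\ne c(\xi),\qquad|v-1|<\tfrac12 .$$
Here the real number $\lambda$ and the definable functions $a,c,v$ depend only on the piece.

Let $\Omega$ be definable, and let $\xi=(y,x,\theta)$ index its profiles. Let $T(\xi,\cdot)$ be the inverse profile on $(0,\Lambda)$ when $\Lambda=\max G>0$, and set $T=0$ elsewhere. This function is definable, so the theorem applies to it.

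In an o-minimal structure, the fibers of a definable set have a uniformly bounded number of components. So there is an $N$, independent of $\xi$, such that whenever $\Lambda>0$, the interval $(0,\Lambda)$ contains an open interval of length $\Lambda/N$ lying in the fiber of one piece. This interval omits $c(\xi)$. On its middle third, $|r-c(\xi)|$ thus varies by a factor of at most $2$, and $T(\xi,r)$ by a factor of at most $3\cdot2^{|\lambda|}$. By (5),
$$G(1)\le\Lambda\le3N\log\big(3\cdot2^{|\lambda|}\big)\,h(G).$$
Only finitely many exponents $\lambda$ occur, and profiles with $\Lambda=0$ have $G(1)\le0$. Lemma 1 gives $K(\Omega)<+\infty$. ∎

### A.7 Proof of Proposition 6 (logarithmic reverse inequality)

We have $L=\varphi(y)-\varphi(\widehat y)$. The subgradient inequality at $y$ gives
$$\varphi(y)-\varphi(y+s(\widehat y-y))\le sS,\qquad0<s\le1 .$$
Taking $s=1$ shows that $H\le L\le S$. Combining the same inequality with (4) at $x=\widehat y$ gives $L\le sS+H\log(1/s)$ for all $0<s\le1$. The choice $s=H/S$ proves the bound.

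For equality, fix $0<h\le S$. Let $\Omega(t):=-\int_0^t\min(S,h/\sigma)\,d\sigma$ on $[0,1]$, and $+\infty$ elsewhere. Take $y=\theta=0$, $\widehat y=1$ and $\theta_y=-S$. Then $H=h$ by Lemma 1, and $L=h\,(1+\log(S/h))$. ∎
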